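# THE EXACT EXPONENT OF POSTERIOR PROBABILITIES WITH IMPLICATIONS FOR PRIORS ON DENSITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

(Abbreviated title: Exponents of Posterior Probabilities)

## Summary

Barron (1988) characterized the sequences of parameter sets whose posterior probability vanishes at some exponential rate. Here the rate itself is characterized. A testing condition is shown to be necessary and sufficient for any prescribed exponent. For independent observations with uniformly integrable log likelihood ratios, the prior need not charge relative entropy neighborhoods of the true density. In this setting the main result also dispenses with tests. Every set has the exponent predicted by relative entropy if and only if the prior masses of suitable small cells are summable to every positive power and the peaks of the densities have negligible likelihood. The second requirement is automatic when the densities have an integrable envelope. Applications include an answer to a question of Barron on discrete priors and the exact exponent of $L^1$ consistency for Gaussian process priors.

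*Key words and phrases.* Posterior distribution, consistency, large deviations, relative entropy, hypothesis testing, misspecification, Sudakov minoration.

## 1. Introduction

We study how fast a posterior distribution abandons a set of densities. Let $X_1,X_2,\ldots$ be independent with distribution $P$ and density $p$ with respect to a sigma-finite measure $\lambda$ on a countably generated space. The model is a jointly measurable family of densities $q_\theta(x)$, $\theta\in\Theta$, with distributions $Q_\theta$ and prior probability $\nu$. All parameter sets are taken to be measurable. Write $Pf=\int f\,dP$, $L_\theta=q_\theta/p$, and $D(\theta)=-P\log L_\theta$ for the relative entropy. The posterior probability of $A$ is

$$\nu(A\mid X^n)=\frac{Z_n(A)}{Z_n(\Theta)},\qquad Z_n(A)=\int_A\prod_{i=1}^nL_\theta(X_i)\,\nu(d\theta).$$

Let $I(A)$ be the $\nu$-essential infimum of $D$ on $A$. Let $R_n=-n^{-1}E\log Z_n(\Theta)$, the Cesàro average of the relative entropy risk of the predictive density. Two conditions will be used, usually as alternatives.

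**(A)** The prior is *information dense* at $p$, that is, $I(\Theta)=0$.

**(U)** The functions $\log L_\theta$, $\theta\in\Theta$, are uniformly integrable under $P$.

Condition (U) holds, for instance, if $q_\theta\ge cg$ for a constant $c>0$ and a density $g$ with $D(p\|g)<\infty$. It does not limit the entropy of the model or the height of its densities, and it allows the model to be wrong. Under (A) we have $R_n\to0$.

The *exponent* of a sequence of sets $A_n$ is the supremum of the $r$ for which $P\{\nu(A_n\mid X^n)>e^{-nr}\}\to0$. For the *almost sure exponent* we require instead that these events occur only finitely often with probability one. Assuming (A), Barron (1988, Proposition 1 and Theorem 5) proved that the exponent is positive if and only if $A_n$ splits into a set of exponentially small prior probability and a set which can be tested against $P$ with exponentially small error of the second kind. Our first result determines the value of the exponent.

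**Proposition 1:** *Assume (A) or (U), and let $r>0$. The exponent of $A_n$ is at least $r$ if and only if, for each $s\ge0$ and $\varepsilon>0$, there are parameter sets $B_n,C_n$ and critical sets $S_n$ with $P\{X^n\in S_n\}\to0$ such that, for all large $n$,*

*(i) $A_n\subset B_n\cup C_n$,*

*(ii) $\nu(B_n)\le e^{-ns}$,*

*(iii) $Q_\theta^n(S_n^c)\le e^{-n(r+R_n-s-\varepsilon)}$ for every $\theta\in C_n$.*

*Under (A) the same criterion, with $P\{X^n\in S_n\text{ infinitely often}\}=0$, determines the almost sure exponent. If both (A) and (U) hold, the two exponents are equal.*

The exponent is here still described through tests, although there is an obvious candidate for its value. The likelihood ratio at a fixed $\theta$ is $e^{-nD(\theta)+o(n)}$, so one expects

$$\lim_{n\to\infty}\frac1n\log\nu(A\mid X^n)=I(\Theta)-I(A).\tag{1}$$

More generally, Barron (1988, Section 4) proposed approximating the posterior on the large deviation scale by the nonrandom distribution

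$$\nu_n^*(A)=\frac{Z_n^*(A)}{Z_n^*(\Theta)},\qquad Z_n^*(A)=\int_Ae^{-nD(\theta)}\,\nu(d\theta).$$

Our principal aim is to identify the priors for which these predictions are correct.

Let $d(\theta,\theta')=\int|q_\theta-q_{\theta'}|\,d\lambda$. We also need the weaker distance

$$\rho(\theta,\theta')=\big(P(u_\theta-u_{\theta'})^2\big)^{1/2},\qquad u_\theta=\frac{L_\theta}{1+L_\theta},$$

which corresponds to convergence in $P$ measure and satisfies $\rho^2\le d$. Both pseudo-metrics are separable and jointly measurable. For any such pseudo-metric $m$, define the *index* $a(m)$ of the prior as the infimum of the $\alpha>0$ with the following property: for every $\delta>0$ there is a countable partition of $\Theta$ into sets $C_j$ of $m$-diameter at most $\delta$ with

$$\sum_j\nu(C_j)^\alpha<\infty.$$

Thus $0\le a(\rho)\le a(d)\le1$. Walker's (2004) sufficient condition for consistency is this summability with $\alpha=1/2$. The conditions for (1) are the following.

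**(W)** $a(\rho)=0$.

**(S)** $\lim_{M\to\infty}\sigma(M)=0$, where

$$\sigma(M)=\limsup_{n\to\infty}\frac1nE\log\int\prod_{i=1}^n\big(1+(L_\theta(X_i)-M)^+\big)\,\nu(d\theta).$$

Condition (W) limits the variety of the densities. Condition (S) involves only the parts of the densities which lie above $Mp$.

**Proposition 2:** *Assume (U). The following statements are equivalent.*

*(a) For every $A$ with $\nu(A)>0$, the limit (1) holds in probability.*

*(b) For every $A$ with $\nu(A)>0$, the limit (1) holds with probability one.*

*(c) For every sequence with $\nu(A_n)\ge e^{-cn}$ for some $c$ and all large $n$, the quantity*
$$\frac1n\log\frac{\nu(A_n\mid X^n)}{\nu_n^*(A_n)}$$
*tends to zero in probability, and its upper limit is at most zero with probability one.*

*(d) Conditions (W) and (S) hold.*

*If in addition $p>0$ and the ratios $L_\theta$ are uniformly integrable under $P$, these statements are equivalent to $a(d)=0$.*

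The ratios are uniformly integrable whenever the $q_\theta$ have a $\lambda$-integrable envelope. The condition $a(d)=0$ makes no reference to tests, to the sample size, or to $p$. So if all the $q_\theta$ lie between two positive multiples of a density $g$, the validity of (1) is a property of the prior alone. It holds either at every positive $p$ with $D(p\|g)<\infty$ or at none.

The necessity of (W) is the least expected part of the result. One might think that a collection of $e^H$ well separated densities is harmless if its prior probability is $e^{-cH}$ with $c$ very large. But such a collection fits $n$ observations better than relative entropy predicts, by an amount of order at least $\sqrt{nH}$ in the log likelihood. When $n$ is a large multiple of $H$, this gain exceeds the penalty $cH$ by a positive multiple of $n$. No fixed value of $c$ prevents it.

When the index is positive, a known argument (Lemma 7 below) bounds the exponent by a Rényi divergence. The next result shows that this bound is attained at every value of the index.

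**Proposition 3:** *Let $p=q_0$ be the uniform density on $[0,1]$ and let $q_k=1+r_k/2$ for $k\ge1$, where $r_k$ is the $k$th Rademacher function. Let the prior have any positive weights $w_k$, and put $a=\inf\{\alpha>0:\sum w_k^\alpha<\infty\}$. Then with probability one*

$$\limsup_{n\to\infty}\frac1n\log\nu(\{k\ge1\}\mid X^n)=\frac1a\log\frac{(3/2)^a+(1/2)^a}{2},$$

*where the right side is defined by continuity at $a=0$.*

The right side is zero at $a=1$, although every $q_k$ with $k\ge1$ is at $L^1$ distance $1/2$ from $p$. Barron (1988, Theorem 15) showed that a discrete prior with $a<1$ is exponentially $L^1$ consistent wherever it is information dense, and he asked whether this summability is necessary. For a particular family it need not be, since a totally bounded family has $a(d)=0$ under any weights. As a condition on the weights which is to serve for all families, Proposition 3 shows that it is necessary.

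Section 2 reviews earlier work. Section 3 proves the testing criterion, allowing dependent observations. Section 4 gives bounds for the integrated likelihood and completes the proof of Proposition 1. Propositions 2 and 3 are proved in sections 5 and 6. Section 7 shows that the form of Proposition 2 cannot be simplified in three natural ways, and section 8 treats histogram and Gaussian process priors.

## 2. History and Discussion

Schwartz (1965) derived consistency from condition (A) and the existence of a uniformly consistent test. Barron (1988) allowed an exceptional set of small prior probability and so obtained a condition which is also necessary for exponential convergence; see also Choi and Ramamoorthi (2008). Xing and Ranneby (2008) gave equivalent conditions in terms of fractional moments of $Z_n(A_n)$ and of errors averaged over the prior. Averaged errors are also the basis of Kleijn (2021). The characterizations of Barron and of Xing and Ranneby concern the existence of some positive exponent. In Barron's argument an exponent $r$ yields a decomposition with rates $r_1+r_2=r$, and such a decomposition returns only $\min(r_1,r_2)$. The proof in section 3 is a modest refinement of his, in which several decompositions are used together to avoid this loss.

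Verifiable sufficient conditions were given by Barron, Schervish and Wasserman (1999) and by Ghosal, Ghosh and Ramamoorthi (1999), using sieves of small entropy. Summability of powers of prior masses appears in Barron (1988), Barron and Cover (1991), Walker (2004), Zhang (2006), and Xing and Ranneby (2009). Our index comes from this line of work, and the upper bound in Lemma 7 uses the fractional moment argument of the last three papers. Incorrect models are studied by Berk (1966) and by Kleijn and van der Vaart (2006).

Large deviation principles for posteriors were proved by Ganesh and O'Connell (1999, 2000) for finite sample spaces and for Dirichlet process priors. Grendár (2006) considers countable priors; Proposition 3 shows that countability alone does not give (1). The closest general statement is Theorem 4 of Shalizi (2009), which asserts (1) for dependent data under assumptions that include uniform convergence of the log likelihood on sieves. Mildner (2026) reports counterexamples to results of that paper and gives new sufficient conditions for consistency and contraction. These two authors allow much more general data than Proposition 2 does. We know of no earlier condition which is both necessary and sufficient for (1) in an infinite dimensional model.

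Several of our tools come from other subjects. Lemma 5 is Lindeberg's replacement method (see Chatterjee 2006). Lemma 6 adapts the martingale proof of self-averaging of a free energy (Pastur and Shcherbina 1991). Lemma 11 is an inequality of Sudakov type (see Ledoux and Talagrand 1991). Gaussian soft maxima and information-theoretic proofs of Gaussian minoration are treated by Chu and Raginsky (2026) and Pathak and Zhivotovskiy (2026). We need a version for log likelihoods which are merely integrable, and we obtain it by linear tilts of the kind used in stochastic localization (Eldan 2013, Chen and Eldan 2022). The calculation in section 6 is that of Derrida's (1981) random energy model.

## 3. Exponents of Posterior Probabilities

In this section the sample $X^n$ may have an arbitrary density $p(x^n)$. The jointly measurable densities $q(x^n\mid\theta)$, the space $\Theta_n$ and the prior $\nu_n$, of total mass at most one, may all depend on $n$. Put $m(x^n,A)=\int_Aq(x^n\mid\theta)\,\nu_n(d\theta)$ and $Z_n(A)=m(X^n,A)/p(X^n)$.

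**Definition:** The mixture has *level* $R_n$, where $R_n$ is a bounded sequence of nonnegative constants, if $n^{-1}\log Z_n(\Theta_n)+R_n\to0$. The convergence may be in probability or with probability one.

Barron's notion of merging is the case $R_n=0$.

**Theorem 4:** *If the mixture has level $R_n$ in probability, the criterion of Proposition 1 (with $\nu_n$ for $\nu$) is necessary and sufficient for the exponent of $A_n$ to be at least $r$. If it has level $R_n$ with probability one, the almost sure form of the criterion is necessary and sufficient for the almost sure exponent to be at least $r$.*

**Remark:** This contains Theorem 5 of Barron (1988). A single decomposition with rates $r_1,r_2$ satisfies the criterion with $r=\min(r_1,r_2)$ for $s\le r$, and for $s>r$ one may take $B_n$ and $S_n$ empty. Conversely, the choice $s=\varepsilon=r/3$ gives a decomposition with two positive rates.

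**Proof:** Call a sequence of events *negligible* if their probabilities tend to zero or, for the second assertion, if almost surely only finitely many occur. In either sense, finite unions of negligible sequences are negligible, and so are events of exponentially small probability.

Suppose that the exponent is at least $r$, and put

$$S_n=\{x^n:m(x^n,A_n)>e^{-n(r+R_n-\varepsilon)}p(x^n)\}.$$

If $X^n\in S_n$, then the posterior probability of $A_n$ exceeds $e^{-n(r-\varepsilon/2)}$ or $Z_n(\Theta_n)>e^{-n(R_n-\varepsilon/2)}$. Hence $\{X^n\in S_n\}$ is negligible. By Fubini's theorem,

$$\int_{A_n}Q^n_\theta(S_n^c)\,\nu_n(d\theta)\le e^{-n(r+R_n-\varepsilon)}.$$

Let $C_n$ consist of the points of $A_n$ which satisfy (iii), and let $B_n=A_n\setminus C_n$. Markov's inequality gives (ii).

Conversely, fix $\varepsilon>0$ and an integer $N$ with $N\varepsilon\ge r+\sup R_n$. For $1\le k\le N$ take the sets $B_n^k,C_n^k,S_n^k$ which correspond to $s=k\varepsilon$. Put $B_n^0=\Theta_n$ and $S_n=\bigcup_kS_n^k$. A point of $A_n$ outside $B_n^N$ belongs to $B_n^{k-1}\cap C_n^k$, where $k$ is the first index for which it is outside $B_n^k$. Therefore

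$$E[Z_n(A_n);X^n\notin S_n]\le e^{-nN\varepsilon}+\sum_{k=1}^Ne^{-n(k-1)\varepsilon}e^{-n(r+R_n-k\varepsilon-\varepsilon)}\le(N+1)e^{-n(r+R_n-2\varepsilon)}.$$

It follows that $\{Z_n(A_n)>e^{-n(r+R_n-3\varepsilon)}\}$ is negligible. So is $\{Z_n(\Theta_n)<e^{-n(R_n+\varepsilon)}\}$. The exponent is thus at least $r-4\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## 4. Bounds for the Integrated Likelihood

We return to the setting of section 1. A *kernel* is a jointly measurable function $K_\theta(x)\ge0$ for which $PK_\theta$ and $P\log^-K_\theta$ are bounded in $\theta$. For a probability $\mu$ on $\Theta$ write

$$K_\mu=\int K_\theta\,\mu(d\theta),\qquad Y_n(K,\mu)=\log\int\prod_{i=1}^nK_\theta(X_i)\,\mu(d\theta),\qquad F_n(K,\mu)=EY_n(K,\mu).$$

The variable $Y_n$ is integrable, because $Ee^{Y_n}<\infty$ and, by Jensen's inequality,

$$Y_n(K,\mu)\ge\sum_{i=1}^n\int\log K_\theta(X_i)\,\mu(d\theta).\tag{2}$$

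The same is true if different kernels are used for different observations. If $\bar D=\sup_\theta D(\theta)$ is finite, as it is under (U), then $L$ is a kernel. For $\nu(A)>0$ we have $\log Z_n(A)=\log\nu(A)+Y_n(L,\nu(\cdot\mid A))$.

**Lemma 5:** *Let $K$ and $K'$ be kernels. If $P\log K_\pi\le P\log K'_\pi+c$ for every probability $\pi\ll\mu$, then $F_n(K,\mu)\le F_n(K',\mu)+nc$.*

**Proof:** Replace $K'$ by $K$ one observation at a time. At the $i$th step the logarithm of the integral increases by $\log K_\pi(X_i)-\log K'_\pi(X_i)$, where $\pi$ is $\mu$ multiplied by the other $n-1$ factors and normalized. Since $\pi$ is independent of $X_i$, the expected increase is at most $c$. ∎

**Lemma 6:** *Assume (U). For each $\varepsilon>0$ there is $\beta\in(0,1)$ such that, for all $n$ and all $\mu$,*

$$E\exp\{\beta(Y_n(L,\mu)-F_n(L,\mu))\}\le e^{\beta n\varepsilon}.\tag{3}$$

*Consequently, omitting the arguments,*

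$$P\{Y_n>F_n+2n\varepsilon\}\le e^{-\beta n\varepsilon}\qquad\text{and}\qquad\sup_\mu E|Y_n-F_n|=o(n).\tag{4}$$

**Proof:** For $0<\eta<1$, condition (U) gives

$$\omega(\eta):=\sup_\theta P\log(1+\eta/L_\theta)\le\sqrt\eta+\sup_\theta P[\log(2/L_\theta);L_\theta<\sqrt\eta]\to0\quad\text{as }\eta\to0.$$

The function $x\mapsto\log(1+\eta/x)$ is convex, so $P\log(L_\pi+\eta)\le P\log L_\pi+\omega(\eta)$ for every $\pi$. Let $Y_n'$ and $F_n'$ refer to the kernel $L+\eta$. By Lemma 5,

$$Y_n-F_n\le Y'_n-F'_n+n\omega(\eta).$$

For each $i$, the variable $Y_n'$ is the sum of a term not involving $X_i$ and the term $\xi_i=\log(L_\pi(X_i)+\eta)$, where $\pi$ depends only on the other observations. Given those observations, the mean of $e^{|\xi_i|}$ is at most $b=2+1/\eta$. The martingale differences of $Y_n'$ are $\Delta_i=E(\xi_i\mid X^i)-E(\xi_i\mid X^{i-1})$. By Jensen's inequality $E(e^{|\Delta_i|}\mid X^{i-1})\le b^2$.

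Since $e^{\beta x}\le1+\beta x+\beta^2e^{|x|}$, we obtain $Ee^{\beta(Y_n'-F_n')}\le e^{n\beta^2b^2}$. Now choose $\eta$ and then $\beta$ so that $\omega(\eta)+\beta b^2\le\varepsilon$. This proves (3), and Markov's inequality gives the first part of (4). The second part follows from

$$E|Y_n-F_n|=2E(Y_n-F_n)^+\le\frac2\beta\log(1+e^{\beta n\varepsilon}).\qquad∎$$

For $0<\alpha<1$ let $D_\alpha(\theta)=-\alpha^{-1}\log PL_\theta^\alpha$, the Rényi divergence of order $1-\alpha$. It increases to $D(\theta)$ as $\alpha$ decreases to zero. Under (U) the convergence is uniform in $\theta$, as one sees by taking $n=1$ and a point mass $\mu$ in (3). The next lemma needs neither (A) nor (U).

**Lemma 7:** *If $\nu(A)>0$, then $\liminf n^{-1}\log Z_n(A)\ge-I(A)$ with probability one. If also $a(d)<\alpha<1$, then with probability one*

$$\limsup_{n\to\infty}\frac1n\log Z_n(A)\le-\operatorname*{ess\,inf}_{\theta\in A}D_\alpha(\theta).$$

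**Proof:** For the lower bound we may suppose $I(A)<\infty$. Apply (2) to $\nu$ conditioned on $A\cap\{D<I(A)+\varepsilon\}$, and use the strong law of large numbers.

For the upper bound take $r$ less than the essential infimum. After deleting a null set we have $D_\alpha\ge r$ on $A$. Choose a partition with $d$-diameters at most $\delta$ and $\sum\nu(C_j)^\alpha<\infty$. If $\pi$ is concentrated on $A\cap C_j$ and $\theta$ is in that set, then

$$PL_\pi^\alpha\le PL_\theta^\alpha+P|L_\pi-L_\theta|^\alpha\le e^{-\alpha r}+\delta^\alpha.$$

Each new observation multiplies $Z_i(A\cap C_j)$ by $L_\pi(X_{i+1})$ for such a $\pi$, determined by the past. Hence

$$EZ_n(A)^\alpha\le\sum_jEZ_n(A\cap C_j)^\alpha\le(e^{-\alpha r}+\delta^\alpha)^n\sum_j\nu(C_j)^\alpha.$$

Apply Markov's inequality and the Borel-Cantelli lemma, and let $\delta\to0$. ∎

**Proof of Proposition 1:** Under (A), $n^{-1}\log Z_n(\Theta)\to0$ with probability one, by Lemma 7 and the bound $EZ_n(\Theta)\le1$. Also $R_n\to0$ (Barron 1988, Lemma 8). Under (U), we have $0\le R_n\le\bar D$, and (4) shows that the mixture has level $R_n$ in probability. Theorem 4 applies in both cases.

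Suppose that both conditions hold and that the exponent exceeds $r$. Indices with $\nu(A_n)=0$ may be ignored. Then $\log Z_n(A_n)\le-nr$ with probability tending to one, so the second part of (4) gives $E\log Z_n(A_n)\le-nr+o(n)$. The first part of (4) now gives $\limsup n^{-1}\log Z_n(A_n)\le-r$ with probability one. Thus the almost sure exponent is at least $r$. The reverse inequality between the exponents is immediate. ∎

## 5. The Relative Entropy Exponent

We first prove that (W) and (S) are sufficient, and then that they are necessary. For $M\ge1$ write $L_\theta=b_\theta+y_\theta$, with $b_\theta=\min(L_\theta,M)$ and $y_\theta=(L_\theta-M)^+$. Put $V_n(c)=F_n(1+cy,\nu)$ for $c>0$. This quantity is nonnegative and nondecreasing in $n$, and $\sigma(M)=\limsup V_n(1)/n$.

It is useful to thin the sample. Given a positive integer $t$, attach to each observation an independent mark $\xi$, equal to one with probability $1/t$ and to zero otherwise. Then $1+c\xi y_\theta$ is a kernel for the marked observations, to which Lemma 5 also applies.

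**Lemma 8:** *As $n\to\infty$,*

$$F_{2tn}(1+c\xi y,\nu)\ge(1-o(1))V_n(c).\tag{5}$$

*Moreover $\limsup V_n(t)/n\le2t\sigma(M)$.*

**Proof:** The left side of (5) equals $EV_T(c)$, where $T$ is binomial with mean $2n$, and $P\{T\ge n\}\to1$. This proves (5). By concavity, the mean of $\log(1+t\xi y_\pi)$ is at most $P\log(1+y_\pi)$. Lemma 5 therefore bounds the left side of (5), for $c=t$, by $V_{2tn}(1)$. ∎

**Theorem 9:** *Assume (U), (W) and (S). If $\nu(A_n)\ge e^{-cn}$ for all large $n$, then with probability one*

$$\limsup_{n\to\infty}\frac1n\log\frac{Z_n(A_n)}{Z_n^*(A_n)}\le0.$$

**Proof:** Put $c_1=c+\bar D+1$, so that $Z_n^*(A_n)\ge e^{-n(c_1-1)}$. Call a set $G$ *heavy* at time $n$ if $\nu(G)\ge e^{-2c_1n}$, and write $\nu_G=\nu(\cdot\mid G)$. Fix $0<\varepsilon<1$. Choose in turn $\eta\in(0,1)$, $\zeta>0$, an integer $t$, and $M\ge1$, so that

$$\omega(\eta)\le\varepsilon,\qquad(\varepsilon\eta)^{-\zeta}\le e^\varepsilon,\qquad(t\eta)^\zeta\ge e^{2c_1},\qquad2t\sigma(M)\le\varepsilon.$$

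We begin with the peaks. For nonnegative numbers $y_i$, expand $\prod(1+y_i/\eta)$ and separate the monomials of degree at most $\zeta n$ from the others. This gives

$$\prod_{i=1}^n(1+y_i/\eta)\le e^{\varepsilon n}\prod_{i=1}^n(1+\varepsilon y_i)+e^{-2c_1n}\prod_{i=1}^n(1+ty_i).$$

Take $y_i=y_\theta(X_i)$ and integrate with respect to $\nu_G$ for a heavy $G$. The result is at most $U+U'$, where $EU\le e^{2\varepsilon n}$ and $U'=\exp Y_n(1+ty,\nu)\ge1$. Since $\log(U+U')\le\log(1+U)+\log U'$, Lemma 8 yields

$$F_n(1+y/\eta,\nu_G)\le\log2+2\varepsilon n+V_n(t)\le4\varepsilon n\tag{6}$$

for all large $n$, uniformly over heavy sets.

Next suppose that $G$ also has $\rho$-diameter at most $\delta=\varepsilon\eta/(1+M)^2$. As $b_\theta$ is a function of $u_\theta$ with Lipschitz constant $(1+M)^2$, we have $P|b_\pi-b_\theta|\le\varepsilon\eta$ for $\theta\in G$ and $\pi\ll\nu_G$. Hence

$$P\log(b_\pi+\eta)\le P\log(b_\theta+\eta)+\varepsilon\le-D(\theta)+2\varepsilon.$$

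Also $L_\pi\le(b_\pi+\eta)(1+y_\pi/\eta)$. By Lemma 5 and (6), $F_n(L,\nu_G)\le-n\sup_GD+6\varepsilon n$. Thus $E\log Z_n(G)\le\log Z_n^*(G)+6\varepsilon n$, and (4) gives

$$P\{Z_n(G)>e^{8\varepsilon n}Z_n^*(G)\}\le e^{-\beta\varepsilon n}.\tag{7}$$

Finally choose $0<\alpha\le1/2$ with $2c_1\alpha<\beta\varepsilon$. By (W) there is a partition with $\rho$-diameters at most $\delta$ and $\Gamma=\sum\nu(C_j)^\alpha<\infty$. At most $\Gamma e^{2c_1\alpha n}$ of the sets $A_n\cap C_j$ are heavy. By (7) and the Borel-Cantelli lemma, their contribution to $Z_n(A_n)$ is eventually at most $e^{8\varepsilon n}Z_n^*(A_n)$. The remaining sets have total prior probability at most $\Gamma e^{-2c_1(1-\alpha)n}\le\Gamma e^{-c_1n}$. By Markov's inequality their contribution exceeds $Z_n^*(A_n)$ with probability at most $\Gamma e^{-n}$. So with probability one, $Z_n(A_n)\le(e^{8\varepsilon n}+1)Z_n^*(A_n)$ for all large $n$. ∎

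The converse needs less than (U), and it uses only the level sets of $D$.

**Theorem 10:** *Suppose that $\bar D<\infty$ and that, for all $s\ge0$ and $\varepsilon>0$,*

$$P\{Z_n(\{D\ge s\})>e^{-n(s-\varepsilon)}\}\to0.\tag{8}$$

*Then (W) and (S) hold.*

The proof rests on two lemmas. The first gives the gain in likelihood produced by a diffuse prior. The second finds a diffuse part within any prior of positive index. For a kernel $K$ put $v_\theta=K_\theta/(1+K_\theta)$, and let $\rho_K(\theta,\theta')$ be the $L^2(P)$ distance between $v_\theta$ and $v_{\theta'}$.

**Lemma 11:** *Let $K$ be a kernel with $P\log K_\theta=0$ for all $\theta$. Suppose that every open $\rho_K$-ball of radius $\delta$ has $\mu$ probability at most $e^{-H}$, where $H\ge3$. Then for $n\ge16H$,*

$$F_n(K,\mu)\ge\delta^2\sqrt{nH}-H/4.$$

**Proof:** Put $\tau=\sqrt{H/n}\le1/4$ and $g_\theta=v_\theta-Pv_\theta$. Then $|g_\theta|\le1$ and $Pg_\theta^2\le1/4$. Starting from $\mu_0=\mu$, define

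$$k_i(\theta,x)=1+\tau\big(g_\theta(x)-g_{\mu_{i-1}}(x)\big),\qquad\mu_i(d\theta)=k_i(\theta,X_i)\,\mu_{i-1}(d\theta),$$

where $g_\pi=\int g_\theta\,\pi(d\theta)$. The function $k_i$ is determined by $X^{i-1}$ and takes values in $[1/2,3/2]$. It integrates to one in $\theta$ under $\mu_{i-1}$, so each $\mu_i$ is a probability. It also integrates to one in $x$ under $P$. Integrating out $X_n,\ldots,X_i$ in that order, we find for every integrable $f(\theta,X^{i-1},X_i)$ that

$$E\int f\,d\mu_n=E\int f\,d\mu_i=E\int P\big[k_i(\theta,\cdot)f(\theta,X^{i-1},\cdot)\big]\,\mu_{i-1}(d\theta).\tag{9}$$

The same holds with any $j\ge i$ in place of $n$. Take $f=\log k_i$ and use $P(k_i\log k_i)\le P(k_i-1)^2$. For $j\le n$ this gives

$$ED(\mu_j\|\mu)\le\tau^2\sum_{i=1}^jE\int P(g_\theta-g_{\mu_{i-1}})^2\,\mu_{i-1}(d\theta)\le\frac{n\tau^2}4=\frac H4.\tag{10}$$

Consequently $\mu_j$ is still diffuse. For any ball $B$ of radius $\delta$, the variational inequality for relative entropy gives

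$$H\mu_j(B)\le D(\mu_j\|\mu)+\log\int e^{H1_B}d\mu\le D(\mu_j\|\mu)+\log2.$$

Draw $\theta$ and $\theta'$ independently from $\mu_j$, given the data. By (10), the probability that $\rho_K(\theta,\theta')<\delta$ is at most $1/4+(\log2)/H\le1/2$. Therefore $E\rho_K^2(\theta,\theta')\ge\delta^2/2$.

Now take $f=\log K_\theta(X_i)$ in (9), and let $\theta,\theta'$ be drawn from $\mu_{i-1}$. Using $P\log K_\theta=0$ in each of the first two steps, we have

$$\begin{aligned}E\int\log K_\theta(X_i)\,\mu_n(d\theta)&=\tau\,E\,P\big[(g_\theta-g_{\theta'})\log K_\theta\big]\\&=\frac\tau2\,E\,P\big[(v_\theta-v_{\theta'})(\log K_\theta-\log K_{\theta'})\big]\\&\ge2\tau\,E\rho_K^2(\theta,\theta')\ \ge\ \tau\delta^2.\end{aligned}$$

The third step holds because $v$ is an increasing function of $\log K$ with slope at most $1/4$. Finally, Jensen's inequality under $\mu_n$ gives

$$Y_n(K,\mu)\ge\sum_{i=1}^n\int\log K_\theta(X_i)\,\mu_n(d\theta)-D(\mu_n\|\mu).$$

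The expectation of the right side is at least $n\tau\delta^2-H/4$. ∎

**Lemma 12:** *Consider a separable pseudo-metric with measurable balls, and let $0<\gamma<1/2$. Suppose that $\sum\nu(C_j)^{2\gamma}=\infty$ for every countable partition with diameters at most $2\delta$. Then there are sets $G$ of arbitrarily small positive probability such that $\nu(B\mid G)\le2\nu(G)^\gamma$ for every open ball $B$ of radius $\delta$.*

**Proof:** Let $G_1=\Theta$. Given $G_j$, choose a ball $B_j$ of radius $\delta$ for which $w_j=\nu(B_j\cap G_j)$ is at least half the supremum over all such balls. Put $G_{j+1}=G_j\setminus B_j$ and $m_j=\nu(G_j)$. Since $w_j\to0$, the set $\bigcap G_j$ meets each ball in a null set. By separability it is a countable union of null sets of diameter at most $2\delta$. Thus $m_j\to0$, and the hypothesis gives $\sum w_j^{2\gamma}=\infty$. In particular every $m_j$ is positive.

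Suppose that $w_j>m_j^{1+\gamma}$ for all large $j$. Then

$$m_{j+1}^{-\gamma}\ge m_j^{-\gamma}(1-m_j^\gamma)^{-\gamma}\ge m_j^{-\gamma}+\gamma.$$

This gives $w_j^{2\gamma}\le m_j^{2\gamma}=O(j^{-2})$, a contradiction. Hence $w_j\le m_j^{1+\gamma}$ for infinitely many $j$, and the corresponding sets $G_j$ have the required property. ∎

**Proof of Theorem 10:** Use the kernel $K_\theta=e^{D(\theta)}L_\theta$, for which $P\log K_\theta=0$. By (8), with probability tending to one,

$$e^{Y_n(K,\nu)}\le\sum_{0\le k\le\bar D/\varepsilon}e^{n(k+1)\varepsilon}Z_n(\{D\ge k\varepsilon\})\le(1+\bar D/\varepsilon)e^{2n\varepsilon}.$$

On the exceptional event use $Y_n(K,\nu)\le n\bar D+Z_n(\Theta)$ and $EZ_n(\Theta)\le1$. Since $F_n(K,\nu)\ge0$ by (2), it follows that

$$F_n(K,\nu)=o(n).\tag{11}$$

*Necessity of (W).* Suppose that $a(\rho_K)>0$. Lemma 12 then applies to $\rho_K$ for some $\gamma$ and $\delta$. For the sets it provides, write $\nu(G)=e^{-\ell}$, where $\ell$ is arbitrarily large. Put $H=\gamma\ell-\log2$ and $n=\lceil\kappa H\rceil$, with $\kappa\ge16$ fixed. By Lemma 11,

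$$F_n(K,\nu)\ge-\ell+F_n(K,\nu(\cdot\mid G))\ge-\ell+\delta^2\sqrt{nH}-H/4.$$

Letting $\ell\to\infty$, we obtain

$$\limsup_{n\to\infty}\frac{F_n(K,\nu)}n\ge\frac{\delta^2}{\sqrt\kappa}-\frac{1/\gamma+1/4}\kappa.$$

This is positive for large $\kappa$, contrary to (11). So $a(\rho_K)=0$.

Now $u_\theta=v_\theta/(v_\theta+(1-v_\theta)e^{D(\theta)})$. Bounding the two partial derivatives of this expression gives

$$\rho(\theta,\theta')\le e^{\bar D}\rho_K(\theta,\theta')+|D(\theta)-D(\theta')|/4.$$

A partition of small $\rho_K$-diameter therefore becomes one of small $\rho$-diameter when it is refined by finitely many short intervals of values of $D$. The refinement multiplies $\sum\nu(C_j)^\alpha$ by at most the number of intervals. Hence $a(\rho)=0$.

*Necessity of (S).* Fix $M\ge1$ and a positive integer $t$. Let $\pi$ be any probability and put $h=\int e^{D(\theta)}b_\theta\,\pi(d\theta)$. Then $K_\pi\ge h+y_\pi$ and $Ph\le e^{\bar D}$. By Jensen's inequality,

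$$P\log h\ge-\int P\log^+(L_\theta/M)\,\pi(d\theta)\ge-1/M.$$

Where $h\le t$ we have $\log(1+y_\pi/h)\ge t^{-1}\log(1+y_\pi)$. On the other set, the bound $\log(1+y)\le\sqrt y$ and the Cauchy-Schwarz inequality give

$$P[\log(1+y_\pi);h>t]\le(e^{\bar D}/t)^{1/2}.$$

Combining these estimates,

$$t^{-1}P\log(1+y_\pi)\le P\log K_\pi+M^{-1}+t^{-1}(e^{\bar D}/t)^{1/2}.$$

The left side is the mean of $\log(1+\xi y_\pi)$ for a marked observation. Apply Lemma 5 with $2tn$ observations, and then (5) and (11). The result is

$$\sigma(M)\le2t/M+2(e^{\bar D}/t)^{1/2}.$$

Let $M\to\infty$ and then $t\to\infty$. ∎

**Proof of Proposition 2:** Note that $n^{-1}\log Z_n^*(A)\to-I(A)$ for each fixed $A$. Thus (c) implies (a), and clearly (b) implies (a).

Assume (d). Theorem 9 and the lower bound in Lemma 7 give $n^{-1}\log Z_n(A)\to-I(A)$ with probability one whenever $\nu(A)>0$. This includes $A=\Theta$, so (b) holds. Theorem 9 then also gives the almost sure upper bound in (c). Applying (2) to the kernel $e^DL$ and the measure $\nu_n^*(\cdot\mid A_n)$ shows that $E\log Z_n(A_n)\ge\log Z_n^*(A_n)$. Together with (4), this gives the lower bound in probability, and (c) follows.

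Assume (a). For each $k\ge1$ choose finitely many $d$-balls of radius $1/k$ whose union has prior probability at least $1-2^{-k-1}$. The intersection $G$ of these unions is totally bounded and has $\nu(G)\ge1/2$. Apply Lemma 7 to the prior $\nu(\cdot\mid G)$, which has index zero. Since $D_\alpha\to D$ uniformly, $n^{-1}\log Z_n(G)\to-I(G)$ with probability one. Statement (a) for $G$ now shows that $n^{-1}\log Z_n(\Theta)\to-I(\Theta)$ in probability. Statement (a) for the sets $\{D\ge s\}$ then gives (8), which is trivial when the set is null. Theorem 10 yields (d).

Finally suppose that $p>0$ and that $\psi(M)=\sup_\theta P(L_\theta-M)^+\to0$. Jensen's inequality gives $\sigma(M)\le\psi(M)$, so (S) holds. Also $\rho^2\le d\le(1+M)^2\rho+2\psi(M)$ for every $M$, so $a(d)=a(\rho)$. ∎

## 6. Discrete Priors

The densities in Proposition 3 are at mutual $L^1$ distance $1/2$, so $a(d)=a$. For every $k\ge1$ the Rényi divergence $D_\alpha(k)$ equals

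$$\Delta(\alpha)=-\frac1\alpha\log\frac{(3/2)^\alpha+(1/2)^\alpha}2.$$

This function extends continuously to $[0,1]$, with $\Delta(0)=D(k)$ and $\Delta(1)=0$.

**Proof of Proposition 3:** Let $A=\{k\ge1\}$. Condition (A) holds, so it suffices to show that $\limsup n^{-1}\log Z_n(A)=-\Delta(a)$. For $a<1$ the upper bound follows from Lemma 7 by letting $\alpha$ decrease to $a$. For $a=1$ it follows from $EZ_n(A)\le1$. Lemma 7 also gives the lower bound when $a=0$.

Let $0<\alpha<a$. The variables $r_k(X_i)$ are independent fair signs, so we may relabel the indices $k\ge1$ to make the weights nonincreasing. Then $w_N\ge N^{-1/\alpha}$ for infinitely many $N$, since otherwise $a\le\alpha$. Put

$$v=\frac{3^\alpha}{1+3^\alpha},\qquad h=v\log(2v)+(1-v)\log(2(1-v)).$$

For these values of $N$ take $n=\lfloor(\log N)/(h+\varepsilon)\rfloor$. For a given $k$, the probability that at least $vn$ of the first $n$ signs are positive is $e^{-nh+o(n)}$. The probability that this fails for every $k\le N$ is at most $\exp(-e^{n\varepsilon+o(n)})$, which tends to zero. So with probability one, for infinitely many of these $N$,

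$$\frac1n\log Z_n(A)\ge-\frac{\log N}{\alpha n}+v\log\frac32+(1-v)\log\frac12.$$

The right side tends to $-\Delta(\alpha)-\varepsilon/\alpha$. Let $\varepsilon\to0$ and then $\alpha\to a$. ∎

## 7. Counterexamples

In each case $p$ is the uniform density on $[0,1]$ and has prior probability $1/2$, so that (A) holds. The set $A$ consists of all the other densities.

*Condition (S) cannot be omitted.* The construction is a variant of the one in Barron, Schervish and Wasserman (1999). For $k\ge2$ divide $[0,1]$ into $k^3$ equal blocks, and each block into $k$ equal cells. The $k$th level consists of the densities $(1+k1_E)/2$, where $E$ is made of one cell from each block. Spread prior mass $c/k^2$ uniformly over this level.

All the densities are at least $1/2$, so (U) holds. On the $k$th level $u_\theta=1/3$ outside a set of measure $1/k$. Hence $\Theta$ is totally bounded under $\rho$, and (W) holds. On this level $D(\theta)=\log2-k^{-1}\log(1+k)$, so $I(A)>0$. But with probability tending to one, $X_1,\ldots,X_n$ fall in different blocks of the $n$th level. The average likelihood ratio over that level is then exactly one, and $Z_n(A)\ge c/n^2$. Thus (1) fails.

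*The distance $\rho$ cannot be replaced by $d$ in general.* Let $q_k=(1+2^k1_{(2^{-k},2^{1-k}]})/2$ for $k\ge1$, with weights proportional to $1/(k\log^2(k+1))$. These densities are at mutual $L^1$ distance one, so $a(d)=1$. Conditions (U) and (W) hold as before. Each $(q_k-M)^+$ vanishes outside $[0,2/M]$, so $P\log(1+y_\pi)\le P\sqrt{y_\pi}\le(2/M)^{1/2}$. Lemma 5 gives $\sigma(M)\le(2/M)^{1/2}$. Hence (1) holds for every set of positive prior probability.

*Condition (U) cannot be weakened to boundedness of $D$.* For $k\ge1$ put $m_k=k^3+1$. Let $q_k$ equal $e^{-m_k}$ on $[0,1/m_k]$ and be constant elsewhere, and give it weight $2^{-k-1}$. The constant lies between $1$ and $m_k/(m_k-1)$, so $1/2\le D(k)\le1$. The densities are uniformly bounded and converge to $p$ in $L^1$, so (W) and (S) hold. For $k=\lceil\sqrt n\rceil$, the sample misses $[0,1/m_k]$ with probability tending to one. In that event $Z_n(A)\ge2^{-k-1}$, and so (1) fails.

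## 8. Examples

**Example 1:** Consider random histograms on $[0,1]$. With probability $w_k$ there are $k$ equal bins, and the heights are then uniformly distributed on $\{h\in[1/2,3/2]^k:\sum h_j=k\}$. Let $p$ be any positive density with $\int p\log p<\infty$. All the hypotheses of Proposition 2 are satisfied. We claim that (1) holds for every set of positive prior probability if and only if

$$\lim_{k\to\infty}w_k^{1/k}=0.\tag{12}$$

Thus a Poisson prior on the number of bins gives the relative entropy exponents at every such $p$. A geometric prior, however fast its decay, gives a different exponent for some set at every such $p$.

*Verification:* The $k$th level can be partitioned into at most $(1+1/\delta)^k$ sets of $d$-diameter at most $\delta$. Under (12), $\sum(1+1/\delta)^kw_k^\alpha<\infty$ for all $\alpha,\delta>0$, and so $a(d)=0$.

Conversely, suppose that $w_k\ge e^{-ck}$ infinitely often. For $k\ge2$ the first $k-1$ heights are uniform on a set of volume at least $1/k$. Indeed, that volume is the probability that a sum of $k-1$ independent uniform variables on $[-1/2,1/2]$ lies in $[-1/2,1/2]$, and the sum is symmetric and unimodal. A set of $d$-diameter at most $\delta$ projects into an $\ell^1$ ball of volume $(2k\delta)^{k-1}/(k-1)!\le e^k(2\delta)^{k-1}$. For $2\delta=e^{-2}$ its conditional probability given $k$ is therefore at most $ke^{2-k}$. Any partition into such sets satisfies

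$$\sum_j\nu(C_j)^\alpha\ge w_k^\alpha(ke^{2-k})^{\alpha-1}\qquad(0<\alpha<1).$$

The right side is unbounded in $k$ if $\alpha<1/(1+c)$. Hence $a(d)>0$.

**Example 2:** Let $q_W=e^W/\int_0^1e^W$, where $W$ is a centered Gaussian process on $[0,1]$ with continuous paths. Every such prior has $a(d)=0$. Suppose further that the support of $W$ contains every continuous function up to an additive constant. This is true of the Wiener process and the stationary Gauss-Markov process, for which Barron (1988, Example 1) proved exponential consistency. Then for every continuous positive density $p$ and every $0<v<1$, with probability one,

$$\lim_{n\to\infty}\frac1n\log\nu\Big(\int|q_W-p|>2v\Bigm|X^n\Big)=-\min_{0\le x\le1-v}J(x,x+v),\tag{13}$$

where $J(x,y)=x\log(x/y)+(1-x)\log((1-x)/(1-y))$. The minimum is the best lower bound for relative entropy in terms of variation distance, studied by Vajda (1970). It depends neither on $p$ nor on the covariance of $W$. Condition (U) fails for these priors, so we argue from Lemma 7.

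*Verification that $a(d)=0$:* Let $\mathbb H$ be the unit ball of the reproducing kernel Hilbert space and $\mathbb B$ the closed unit ball of the supremum norm. Let $\phi(\delta)=-\log\nu(\delta\mathbb B)$, which is finite. We use two facts which are standard in this context (see van der Vaart and van Zanten 2008). By Borell (1975),

$$\nu(m\mathbb H+\delta\mathbb B)\ge\Phi\big(\Phi^{-1}(e^{-\phi(\delta)})+m\big),$$

where $\Phi$ is the standard normal distribution function. This is at least $1-e^{-m^2/4}$ for large $m$. By Kuelbs and Li (1993), $m\mathbb H$ is covered by at most $\exp(m^2/2+\phi(\delta))$ balls of radius $2\delta$, for all $m,\delta>0$.

Apply the second fact to $(sm,s\delta)$ and rescale. It follows that $m\mathbb H+\delta\mathbb B$ is covered by at most $\exp(s^2m^2/2+\phi(s\delta))$ balls of radius $3\delta$, for any $s>0$. Partition the successive differences of these sets, $m=1,2,\ldots$, accordingly. Apart from finitely many terms and null sets, the sum of the $\alpha$th powers of the masses is at most

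$$\sum_m\exp\big(s^2(m+1)^2/2+\phi(s\delta)-\alpha m^2/4\big),$$

which is finite when $s^2<\alpha/2$. The cells have $d$-diameter at most $e^{12\delta}-1$. Hence $a(d)=0$.

*Verification of (13):* Condition (A) holds because $\log p$ is continuous. Let $A$ be the set in (13). For $W\in A$, let $x$ and $y$ be the probabilities of $\{q_W>p\}$ under $P$ and $Q_W$. Then $y-x>v$, and Hölder's inequality gives $D_\alpha(W)\ge J_\alpha(x,y)$, where

$$J_\alpha(x,y)=-\alpha^{-1}\log\big(x^{1-\alpha}y^\alpha+(1-x)^{1-\alpha}(1-y)^\alpha\big).$$

On the compact triangle $\{x\ge0,\ x+v\le y\le1\}$ these functions are lower semicontinuous, and they increase to $J$ as $\alpha$ decreases to zero. Their minima therefore converge to the minimum of $J$, which is attained on the side $y=x+v$. Lemma 7 gives the upper bound in (13).

For the lower bound take $x>0$ and $x+v<y<1$. Let $q$ equal $py/x$ on an interval of $P$ probability $x$, and $p(1-y)/(1-x)$ elsewhere. Then $\int|q-p|>2v$ and $D(p\|q)=J(x,y)$. Approximate $\log q$ boundedly and almost everywhere by continuous functions. Up to an additive constant, every uniform neighborhood of each approximant has positive prior probability. Hence $I(A)\le J(x,y)$. The infimum over such $(x,y)$ equals the minimum in (13), and the lower bound in Lemma 7 finishes the verification.
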